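# Exact Minimax Risk of Classified Mixed Model Prediction with Many Classes

Claude

*Autonomous unpublished manuscript*

We determine how well the random effect of a new subject can be predicted from $m$ training classes when it is not known which class, if any, the subject matches. The random effects have dimension $d$, while $m$ and the class sizes are arbitrary. For each working prior on the classes, we construct a sequential pseudo-Bayesian predictor that satisfies an explicit oracle inequality. We show that these predictors form a complete class up to a uniform error of order $\sqrt{(\log d)/d}$: one of them matches the maximum risk of any given predictor, simultaneously for every class and every degree of mismatch. The resulting minimax risk has a phase transition. Below an explicit threshold on $m$, which is exponential in $d$, not knowing the class costs nothing to first order. Above the threshold we find the exact cost. Predictors that match one class and report its fitted effect are strictly suboptimal on both sides.

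**Key Words.** Classified mixed model prediction, complete class, matching, minimax risk, oracle inequality, phase transition, pseudo-prior, random effects

## 1 Introduction

Classified mixed model prediction (CMMP; Jiang *et al.* 2018) assigns a new subject to a class in the training data and borrows the predicted random effect of that class. The pseudo-Bayesian version (PBCMMP) of Ma and Jiang (2023) lets a working prior, built for example from a network, guide the assignment. Their theory concerns sample sizes that grow much faster than the number of classes. A matching class is then identified with probability tending to one, and the working prior has no asymptotic effect.

Much of the appeal of CMMP, however, comes from the observation that a prediction can be good when the match is wrong. This raises three questions. What is the best attainable accuracy when the class cannot be identified? What does a working prior contribute? Is it right to match first and predict afterwards?

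We answer these questions for random effects of large dimension $d$, such as profiles of many outcomes. The simplest case shows the form of the answer. Suppose that the new subject matches one of $m$ classes, and that all sample sizes are equal. Scale the risk so that the subject's own sample mean has risk $1$. An oracle who knows the class has minimax risk $1/2$. Without the oracle, the minimax risk turns out to be

$$
\max\left\{\frac12,\ \sqrt{1-m^{-2/d}}\right\}+O\left(\sqrt{\frac{\log d}{d}}\right),\tag{1}
$$

uniformly in $m$. Thus the oracle can be matched with as many as $(4/3)^{d/2}$ classes. No separation between the classes and no model for their random effects is needed.

Existing methods reach the oracle for far fewer classes. Exponential weighting (Leung and Barron 2006; Dalalyan and Tsybakov 2008) has a remainder of order $(\log m)/d$, which vanishes only if $\log m=o(d)$. The testing procedure of Blanchard, Fermanian and Marienwald (2024), which can also pool several classes, approaches its oracle when $(\log m)^2=o(d)$. Chakraborty and Maity (2026) study the cost of adapting to unknown sources in terms of rates. If the training effects are observed without error and the match is exact, Stam's inequality bounds the Bayes risk by $1-m^{-2/d}$ (see Barletta and Dytso 2026). The flat part of (1) is absent from that bound, because it is caused by the noise in the training data.

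Thresholds at exponential $m$ are familiar when the class effects are drawn independently from a known distribution. See Willems *et al.* (2003) and Tuncel and Gündüz (2014) for identification from a noisy database, Merhav, Guo and Shamai (2010) for estimation with random codes, and Romanov, Bendory and Ordentlich (2022) for learning mixtures. Our lower bound uses such random configurations. The main task is to show that no other configuration is harder.

Consider the multivariate nested-error regression model

$$
y_{ij}=x_{ij}'\beta+\alpha_i+\epsilon_{ij},\quad 1\le j\le k_i,\ 1\le i\le m;\qquad
y_{{\rm n}j}=x_{{\rm n}j}'\beta+\theta+\epsilon_{{\rm n}j},\quad 1\le j\le k_{\rm n}.
$$

Here the responses lie in $\mathbb R^d$ with $d\ge2$, the errors are independent $N(0,\tau^2I)$, and $\theta$ is the random effect of the new subject. We take $\beta$ and $\tau^2$ as known. After subtracting the fixed effects, averaging within classes and measuring in units of $\tau/\sqrt{k_{\rm n}}$, the data reduce to independent vectors

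$$
Y_i\sim N(\alpha_i,s_iI),\quad s_i=k_{\rm n}/k_i,\quad 1\le i\le m;\qquad Y\sim N(\theta,I).
$$

The risk of a possibly randomized predictor is its mean squared prediction error per coordinate, given the random effects:

$$
R(\hat\theta;\alpha,\theta)=d^{-1}\mathrm E|\hat\theta-\theta|^2 .
$$

We call $|\theta-\alpha_i|^2/d$ the *mismatch* of class $i$. In the matched case it is zero for some $i$.

For $s>0$, $b\ge0$ and $V\ge b+s$, define

$$
w=\min_{0\le a\le1}\left[\{(1-a)\sqrt V+a\sqrt b\}^2+a^2s\right],\qquad
\Psi(V;s,b)=\log\frac{1+V}{1+w}.\tag{2}
$$

From now on $a$ denotes the minimizer, and $g=\min\{\sqrt{bV},\,b+s\}$. One may think of $w$ as the error left when a guess with error $V$ is combined with a training mean of variance $s$ and mismatch $b$. Put $\rho(V)=V/(1+V)$ and, for $0<p\le1$,

$$
V^*=\min\left\{V\ge b+s:\ \Psi(V;s,b)\ge\frac2d\log\frac1p\right\},\qquad \rho^*(p;s,b)=\rho(V^*).\tag{3}
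$$

Set $\rho^*(0;s,b)=1$. We will show that $\rho^*$ is the risk that a prior probability $p$ secures for a class.

We now define the predictor $\hat\theta_\pi$ for a working prior $\pi=(\pi_1,\dots,\pi_m)$. Let

$$
\eta=\sqrt{(\log d)/d},\quad T=1-2\eta,\quad K=d^3,\quad h=T/K,\quad u_t=(t-1)h,\quad \lambda=d^{-3/2},
$$

and let $\mathcal G=\{1/d,2/d,\dots,d\}$. If $\eta>1/6$, put $\hat\theta_\pi=Y$. Otherwise proceed as follows.

*Splitting.* Convert $Y$ into independent normal vectors $W_0,W_1,\dots,W_K,W_*$ with mean $\theta$ and covariances $I/\eta,\,I/h,\dots,I/h,\,I/\eta$. To do so, denote these covariances by $I/f_l$, so that $\sum f_l=1$. Draw independent $Z_l\sim N(0,I/f_l)$ and take $W_l=Y+Z_l-\sum_k f_kZ_k$. Write $S_t=h\sum_{l=1}^{t-1}W_l$ and $S=S_{K+1}$. Let $\Pi$ be the projection onto the ball $\mathcal B$ with center $W_0$ and radius $2\sqrt{d/\eta}$.

*Repeated matching.* A *label* of class $i$ is a triple $j=(i,b,V)$ with $\pi_i>0$, $b,V\in\mathcal G$ and $V\ge b+s_i$. It determines $a,g,w$, with $s=s_i$. Start from the weights $\omega_{j,1}=\pi_i/d^4$ and the center $c_1=W_0$. At step $t=1,\dots,K$, label $j$ issues the forecast

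$$
e_{j,t}=\Pi\left\{\frac{(1-a)(1+Vu_t)c_t+a(Y_i+gS_t)}{1+wu_t}\right\}.\tag{4}
$$

Draw a label $J_t$ with probability proportional to $\omega_{j,t}$, and update

$$
c_{t+1}=(1-\lambda)c_t+\lambda e_{J_t,t},\qquad
\omega_{j,t+1}=\omega_{j,t}\exp\left(-\frac h2|W_t-e_{j,t}|^2\right).
$$

Finally, let $J_{K+1}$ maximize $\omega_{j,K+1}$. Write $i_t$ for the class of $J_t$.

*Prediction.* The candidates are $S/T$ and, if there are any labels, the vectors

$$
F_{t,V}=\frac{Y_{i_t}+VS}{1+VT}\ \ (t\le K+1),\qquad
F'_{t,V}=\frac{(1+Vu_t)c_t+V(S-S_t)}{1+VT}\ \ (t\le K),
$$

for $V\in\mathcal G$. Let $\hat\theta_\pi$ be the average of the candidates $F$, with weights proportional to $\exp(-\eta|W_*-F|^2/4)$. We call this procedure *sequential PBCMMP*. Its cost is $m$ times a polynomial in $d$.

**Note.** Splitting by added noise is standard, and the last step is that of Leung and Barron (2006). Averaging along sequentially updated weights goes back to progressive mixture rules (see Juditsky, Rigollet and Tsybakov 2008). Our comparison with the Gaussian error curve $V/(1+Vu)$ is modeled on the single-crossing property of Guo *et al.* (2011). The new ingredient is that every forecast (4) is shrunk toward a running average of the earlier matches. A wrong class can outweigh the true one only by forecasting the new data well. As a result, either the true class is selected at some step, or the wrong matches bring the center close to $\theta$.

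Section 2 gives the oracle inequality for $\hat\theta_\pi$. Section 3 shows that it cannot be improved, derives the phase transition, and treats predictors based on a single match. Section 4 concludes. The longer proofs are in the Supplementary Material that follows the references. Throughout, $C$ denotes a universal constant whose value may change.

## 2 Oracle inequality for sequential PBCMMP

We begin with the properties of (2) that drive both the upper and the lower bound.

**Lemma 1 (Properties of $w$ and $\Psi$).** Let $V\ge b+s$. Then:

(I) $a\ge1/2$, $\ w=(1-a)V+ag\le V$, and $a(V-2g+b+s)=V-g$.

(II) For every $u\ge0$,
$$\left\{(1-a)\sqrt{V(1+Vu)}+a\sqrt{b+g^2u}\right\}^2+a^2s=w(1+wu).$$

(III) For every $V'\ge V$,
$$\Psi(V';s,b)-\Psi(V;s,b)\ge\frac12\log\frac{1+V'}{1+V}.$$

*Proof:* The objective in (2) is a strictly convex quadratic that equals $V$ at $0$. Its unconstrained minimizer is
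$$a_0=\frac{V-\sqrt{bV}}{V-2\sqrt{bV}+b+s}.$$
We have $a_0\ge1/2$ because $V\ge b+s$. Also, $a_0<1$ if and only if $\sqrt{bV}<b+s$.

If $a_0\ge1$, then $a=1$ and $w=g=b+s$, and (I) and (II) are immediate. Otherwise $a=a_0$ and $g=\sqrt{bV}$. With $x=(1-a)\sqrt V+a\sqrt b$, the first-order condition gives $a^2s=x(\sqrt V-x)$. Hence $w=x\sqrt V$, which gives (I). Since $b+g^2u=b(1+Vu)$, the left side of (II) is $(1+Vu)x^2+a^2s=w+uw^2$.

In both cases the envelope theorem gives
$$\frac{\partial w}{\partial V}=\frac{(1-a)w}{V}\le\frac{w}{2V}\le\frac{1+w}{2(1+V)},$$
and (III) follows by integration. □

By (III), the minimum in (3) exists, and

$$
\rho^*(pe^{-x};s,b)\le\rho^*(p;s,b)+4x/d,\qquad x\ge0.\tag{5}
$$

Indeed, multiplying $1+V$ by $e^{4x/d}$ adds at least $2x/d$ to $\Psi$ and at most $4x/d$ to $\rho$. It is also clear from (2) and (3) that $\rho^*$ is nonincreasing in $p$ and nondecreasing in $b$, and that $\rho^*(1;s,b)=\rho(b+s)$.

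**Theorem 1 (Oracle inequality).** For all $d\ge2$, $m\ge1$ and $s_1,\dots,s_m>0$, every working prior $\pi$, and all $\alpha$ and $\theta$,

$$
R(\hat\theta_\pi;\alpha,\theta)\le\min_{1\le i\le m}\rho^*\left(\pi_i;\,s_i,\,\frac{|\theta-\alpha_i|^2}{d}\right)+C\sqrt{\frac{\log d}{d}}.
$$

The theorem covers the matched, approximately matched and unmatched cases, and the predictor need not know which one holds. Since $\rho^*\le1$, it never does appreciably worse than $Y$. Because the bound is conditional on the random effects, it can be averaged over any joint distribution for them. The proof is in the Supplementary Material.

## 3 Asymptotic optimality of $\hat\theta_\pi$

### 3.1 Optimality when the class sizes are arbitrary

A predictor may favor some classes at the expense of others. We therefore compare predictors through all the quantities

$$
R_i(\hat\theta;b)=\sup\left\{R(\hat\theta;\alpha,\theta):\ |\theta-\alpha_i|^2\le bd\right\},\qquad 1\le i\le m,\ b\ge0 .
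$$

**Theorem 2 (Complete class).** For all $d\ge2$, $m\ge1$ and $s_1,\dots,s_m>0$, and for every predictor $\hat\theta$, there is a working prior $\pi$ such that

$$
R_i(\hat\theta;b)\ge\rho^*(\pi_i;s_i,b)-C\eta\qquad\text{for all }i\text{ and all }b\ge0.\tag{6}
$$

Consequently, $R_i(\hat\theta_\pi;b)\le R_i(\hat\theta;b)+C\eta$ for all $i$ and $b$.

The second statement follows from the first, Theorem 1 and the monotonicity of $\rho^*$ in $b$. The proof of (6) is in the Supplementary Material.

Theorem 2 gives the pseudo-prior a frequentist justification. Any way of using fixed side information about the class, such as a network, can be replaced by a working prior at a cost of at most $C\eta$ in these risks. For $b=0$, the least favorable distributions in the proof have independent normal random effects. Thus the usual nested-error model is already the hardest case.

### 3.2 Phase transition when the class sizes are equal

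**Corollary 1 (Minimax risk).** Suppose that $s_i=s$ for all $i$. Then

$$
\left|\inf_{\hat\theta}\max_{1\le i\le m}R_i(\hat\theta;b)-\rho^*(1/m;s,b)\right|\le C\eta,
$$

and the uniform working prior attains this risk, up to $C\eta$, for all $b$ at once. Let $v=b+s$ and

$$
m_1=\left(\frac{2+2v}{2+v+\sqrt{bv}}\right)^{d/2},\qquad m_2=\left(\frac{1+v^2/b}{1+v}\right)^{d/2},
$$

with $m_2=\infty$ if $b=0$. Then $\rho^*=\rho^*(1/m;s,b)$ is given as follows.

(I) If $m\le m_1$, then $\rho^*=v/(1+v)$.

(II) If $m_1<m<m_2$, then $\rho^*=V/(1+V)$, where $V\in(v,v^2/b)$ solves
$$1+\frac{Vs}{(\sqrt V-\sqrt b)^2+s}=(1+V)\,m^{-2/d}.$$

(III) If $m\ge m_2$, then $\rho^*=1-m^{-2/d}/(1+v)$.

*Proof:* The upper bound is Theorem 1. The lower bound follows from (6), because $\pi_i\le1/m$ for some $i$. Substituting the minimizer into (2) gives $w=Vs/\{(\sqrt V-\sqrt b)^2+s\}$ for $v\le V\le v^2/b$, and $w=v$ for larger $V$. In particular, $w=(v+\sqrt{bv})/2$ at $V=v$. The three cases now follow from (3) and the strict monotonicity of $\Psi$. □

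By Theorems 1 and 2, $v/(1+v)$ is also the minimax risk, up to $C\eta$, when the class is known. In the matched case with class size $k$, the oracle is therefore attainable for

$$
m\le\left(\frac{2k+2k_{\rm n}}{2k+k_{\rm n}}\right)^{d/2},
$$

and the base of this exponential cannot be increased. For $b=0$ and $s=1$, the equation in (II) reads $1-\rho(V)^2=m^{-2/d}$, which gives (1).

**Example 1.** Suppose that a network suggests a shortlist of at most $m_1$ classes. Spread half of the working prior uniformly over the shortlist, and half over all classes. By Theorem 1 and (5), $\hat\theta_\pi$ has the oracle risk if the shortlist contains a class with mismatch at most $b$. If that class is not on the shortlist, $\hat\theta_\pi$ still has the minimax risk of Corollary 1. Network information can thus improve the leading term of the risk, with no first-order loss in maximum risk when it is wrong.

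### 3.3 Suboptimality of classified predictors

Call $\hat\theta$ a *classified predictor* if $\hat\theta=f_{\hat\gamma}$, where $f_1,\dots,f_m$ are functions of the training data and the index $\hat\gamma$ may depend on all the data. The predictor of Ma and Jiang (2023) has this form, with $f_i$ the empirical best predictor of $\alpha_i$.

**Theorem 3 (Cost of a single match).** Let $s_i=s$ be fixed, and let $d\to\infty$ with $(2/d)\log m\to\ell\in(0,\infty)$. Write $\rho_\infty=\lim\rho^*(1/m;s,0)$ for the limiting minimax risk. Every sequence of classified predictors satisfies

$$
\liminf\ \max_{1\le i\le m}R_i(\hat\theta;0)\ge\rho_\infty(1+\rho_\infty).
$$

No choice of matching rule or working prior removes this loss. Once $\rho_\infty>(\sqrt5-1)/2$, every classified predictor has a larger limiting maximum risk than $Y$, even though an exact match exists. The proof is in the Supplementary Material.

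## 4 Conclusion and discussion

For random effects of large dimension, the function $\rho^*$ describes the first-order limits of classified prediction. Working priors generate all attainable trade-offs among the classes. To attain them one must go beyond a single match, and sequential PBCMMP does so by using the wrong matches as well as the right one.

The results have limits. The remainder is small only for large $d$, so they do not give the minimax risk for a scalar random intercept. The lower bounds remain valid when $\beta$ and $\tau^2$ are unknown, but the upper bound is proved for known values. The tuning constants were chosen to simplify the proof, and we make no claim about numerical performance. General error covariances, and subjects that match several classes, are left open.

## References

[1] Barletta, L. and Dytso, A. (2026), Fisher information and support complexity of Gaussian mixtures, *arXiv*: 2610.21726.

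[2] Blanchard, G., Fermanian, J.-B. and Marienwald, H. (2024), Estimation of multiple mean vectors in high dimension, *arXiv*: 2403.15038.

[3] Chakraborty, A. and Maity, S. (2026), The statistical cost of adaptation in multi-source transfer learning, *arXiv*: 2605.09471.

[4] Chatterjee, S. and Diaconis, P. (2018), The sample size required in importance sampling, *Ann. Appl. Probab.* 28, 1099–1135.

[5] Dalalyan, A. and Tsybakov, A. B. (2008), Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity, *Machine Learning* 72, 39–61.

[6] Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011), Estimation in Gaussian noise: Properties of the minimum mean-square error, *IEEE Trans. Inform. Theory* 57, 2371–2385.

[7] Jiang, J., Rao, J. S., Fan, J. and Nguyen, T. (2018), Classified mixed model prediction, *J. Amer. Statist. Assoc.* 113, 269–279.

[8] Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008), Learning by mirror averaging, *Ann. Statist.* 36, 2183–2206.

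[9] Leung, G. and Barron, A. R. (2006), Information theory and mixing least-squares regressions, *IEEE Trans. Inform. Theory* 52, 3396–3410.

[10] Ma, H. and Jiang, J. (2023), Pseudo-Bayesian classified mixed model prediction, *J. Amer. Statist. Assoc.* 118, 1747–1759.

[11] Merhav, N., Guo, D. and Shamai, S. (2010), Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions, *IEEE Trans. Inform. Theory* 56, 1400–1416.

[12] Romanov, E., Bendory, T. and Ordentlich, O. (2022), On the role of channel capacity in learning Gaussian mixture models, *arXiv*: 2202.07707.

[13] Tuncel, E. and Gündüz, D. (2014), Identification and lossy reconstruction in noisy databases, *IEEE Trans. Inform. Theory* 60, 822–831.

[14] Willems, F., Kalker, T., Goseling, J. and Linnartz, J.-P. (2003), On the capacity of a biometrical identification system, *Proc. IEEE Int. Symp. Inform. Theory*, 82.

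## Supplementary Material

Theorems 1 and 2 are trivial if $\eta>1/6$. We therefore assume that $\delta:=6\eta\le1$, which forces $d>180$. For $\xi\sim N(0,I)$ and either sign, the standard chi-square bound gives

$$
\mathrm P\{\pm(|\xi|^2-d)>\delta d\}\le e^{-d\delta^2/8}=d^{-9/2}.\tag{S1}
$$

For fixed $\mu\in\mathbb R^d$ we also have $\mathrm P\{\langle\mu,\xi\rangle>\delta\sqrt d\,|\mu|\}\le e^{-d\delta^2/2}$. Hence, for fixed $\sigma\ge0$,

$$
\mathrm P\left\{|\mu+\sigma\xi|^2>(1+2\delta)(|\mu|^2+\sigma^2d)\right\}\le2d^{-9/2}.\tag{S2}
$$

### S.1 Proof of Theorem 1

The main step is the following dichotomy.

**Lemma S1.** There is a universal constant $C_0$ with the following property. Suppose that a label $j_0=(\gamma,b,V)$ satisfies

$$
|\theta-\alpha_\gamma|^2\le bd,\qquad \Psi(V;s_\gamma,b)\ge\frac2d\log\frac1{\pi_\gamma}+C_0\eta(1+V).\tag{S3}
$$

Put $M_t=V/(1+Vu_t)$. Then, with probability at least $1-C/d$, either $\gamma\in\{i_1,\dots,i_{K+1}\}$, or $|c_t-\theta|^2\le dM_t$ for some $t\le K$.

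*Proof:* Below, $a,g,w$ and $\Psi$ belong to $j_0$. We may assume that some label is not of class $\gamma$, since otherwise $i_1=\gamma$. By (S1), $\theta\in\mathcal B$ except with probability $d^{-9/2}$, and we condition on such a $W_0$. All centers and forecasts lie in $\mathcal B$, whose diameter $D$ satisfies $D^2\le16d^{3/2}$.

*Step 1: removing the true class.* Generate $J_t$ as the maximizer of $\omega_{j,t}/U_{j,t}$, where the $U_{j,t}$ are independent standard exponential variables. Define a *shadow run* from the same data and the same $U_{j,t}$, in which this maximum is taken only over labels not of class $\gamma$. Forecasts and weights are still computed for all labels. The shadow centers do not depend on $Y_\gamma$.

If $\gamma\notin\{i_1,\dots,i_K\}$, the two runs coincide, by induction on $t$. If in addition the final weight of $j_0$ exceeds the total final weight of the labels not of class $\gamma$, then $i_{K+1}=\gamma$.

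For the rest of this proof, all quantities refer to the shadow run. Let $\Omega_t$ be the total weight of the labels not of class $\gamma$. Put

$$
v_t=c_t-\theta,\qquad z_{j,t}=e_{j,t}-\theta,\qquad L_t=|v_t|^2/(dM_t).
$$

It suffices to show that, outside an event of probability $C/d$,

$$
L_t\ge1\text{ for all }t\le K\quad\Longrightarrow\quad\omega_{j_0,K+1}>\Omega_{K+1}.\tag{S4}
$$

*Step 2: the forecasts of $j_0$.* Let $B_t=S_t-u_t\theta\sim N(0,u_tI)$. By Lemma 1(I), $(1-a)(1+Vu_t)+a(1+gu_t)=1+wu_t$. Projection onto $\mathcal B$ does not increase the distance to $\theta$, so

$$
(1+wu_t)|z_{j_0,t}|\le|A_t+a(Y_\gamma-\alpha_\gamma)|,\qquad
A_t=(1-a)(1+Vu_t)v_t+a(\alpha_\gamma-\theta+gB_t).
$$

The vector $A_t$ is independent of $Y_\gamma$. Apply (S2) to $\alpha_\gamma-\theta+gB_t$ and, given $A_t$, to $A_t+a(Y_\gamma-\alpha_\gamma)$. Both bounds hold for all $t\le K$, except with probability $4d^{-3/2}$. When they hold and $L_t\ge1$, the triangle inequality gives

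$$
(1+wu_t)^2|z_{j_0,t}|^2\le(1+2\delta)^2dL_t\left[\left\{(1-a)\sqrt{V(1+Vu_t)}+a\sqrt{b+g^2u_t}\right\}^2+a^2s_\gamma\right].
$$

By Lemma 1(II), this means that

$$
|z_{j_0,t}|^2\le(1+2\delta)^2dL_t\tilde M_t,\qquad \tilde M_t:=\frac{w}{1+wu_t}\le M_t.\tag{S5}
$$

*Step 3: the weights.* Let $\xi_t=\sqrt h\,(W_t-\theta)$. Multiplying all weights by a common factor changes neither the run nor (S4). We may therefore use the update

$$
\omega_{j,t+1}=\omega_{j,t}\exp\left\{\sqrt h\langle\xi_t,z_{j,t}\rangle-h|z_{j,t}|^2/2\right\}.
$$

Let $\mathcal F_t$ be generated by the training data and by the $W_l$ and $U_{j,l}$ with $l<t$. For bounded $\mathcal F_t$-measurable vectors $z_t$, the variable $\exp\{\eta\sqrt h\sum\langle\xi_t,z_t\rangle-\eta^2h\sum|z_t|^2/2\}$ has mean one. Since $\eta^2d=\log d$, Markov's inequality gives

$$
\sqrt h\sum_t\langle\xi_t,z_t\rangle\le\frac{\eta h}2\sum_t|z_t|^2+\eta d\tag{S6}
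$$

except with probability $1/d$. Taking $z_t=-z_{j_0,t}$, we obtain

$$
2\log\omega_{j_0,K+1}\ge2\log\pi_\gamma-(1+\eta)h\sum_t|z_{j_0,t}|^2-C\eta d.\tag{S7}
$$

For labels not of class $\gamma$, put $p_{j,t}=\omega_{j,t}/\Omega_t$ and $\bar z_t=\sum_jp_{j,t}z_{j,t}$. Write $\Omega_{t+1}/\Omega_t=H_t\exp(\sqrt h\langle\xi_t,\bar z_t\rangle)$. Integrating over $\xi_t$ and applying Hoeffding's lemma,

$$
\mathrm E(H_t\mid\mathcal F_t)=e^{-h|\bar z_t|^2/2}\sum_jp_{j,t}e^{-h\langle z_{j,t}-\bar z_t,\bar z_t\rangle}\le\exp\left(-\frac h2|\bar z_t|^2+\frac{h^2D^4}8\right).
$$

Now $Kh^2D^4/8\le32$. Markov's inequality, applied to $\prod_tH_te^{h|\bar z_t|^2/2}$, therefore gives

$$
\sum_t\log H_t\le-\frac h2\sum_t|\bar z_t|^2+32+\log d
$$

except with probability $1/d$. Combining this with $\Omega_1\le1$ and with (S6) for $z_t=\bar z_t$, we get

$$
2\log\Omega_{K+1}\le-(1-\eta)h\sum_t|\bar z_t|^2+C\eta d.\tag{S8}
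$$

*Step 4: the centers.* We have $v_{t+1}=(1-\lambda)v_t+\lambda z_{J_t,t}$. By convexity,

$$
|v_{t+1}|^2\le(1-\lambda)|v_t|^2+\lambda|\bar z_t|^2+2\lambda\zeta_t+\lambda^2D^2,
$$

where the $\zeta_t=\langle(1-\lambda)v_t+\lambda\bar z_t,\ z_{J_t,t}-\bar z_t\rangle$ are martingale differences bounded by $D^2$. Summing over $t$ and multiplying by $h/\lambda$,

$$
h\sum_t|v_t|^2\le h\sum_t|\bar z_t|^2+(h/\lambda+\lambda)D^2+2h\sum_t\zeta_t .
$$

The middle term on the right is at most $32$. The last term has mean zero and variance at most $4Kh^2D^4\le1024$. By Chebyshev's inequality, except with probability $C/d$,

$$
h\sum_t|\bar z_t|^2\ge dh\sum_tL_tM_t-32-\sqrt d.\tag{S9}
$$

*Step 5: conclusion.* Suppose that none of the exceptional events occurs and that $L_t\ge1$ for all $t$. Since $(1+\eta)(1+2\delta)^2\le1+57\eta$, (S5) and (S7)–(S9) yield

$$
\frac2d\log\frac{\omega_{j_0,K+1}}{\Omega_{K+1}}\ge h\sum_tL_t\left(M_t-\tilde M_t-58\eta M_t\right)-\frac2d\log\frac1{\pi_\gamma}-C_1\eta,\tag{S10}
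$$

where $C_1$ is universal and does not depend on $C_0$. Take $C_0>\max(60,C_1)$. By (S3),

$$
\frac{M_t-\tilde M_t}{M_t}=\frac{V-w}{V(1+wu_t)}\ge\frac{e^\Psi-1}{V}\ge C_0\eta .
$$

Every summand in (S10) is thus nonnegative, and we may replace $L_t$ by $1$. The function

$$
\frac V{1+Vu}-\frac w{1+wu}=\frac{V-w}{(1+Vu)(1+wu)}
$$

is decreasing in $u$, is at most $V$, and has integral $\Psi$ over $[0,1]$. Hence $h\sum_t(M_t-\tilde M_t)\ge\Psi-2\eta V$. Since $M_t\le V$, the right side of (S10) is at least

$$
\Psi-60\eta V-\frac2d\log\frac1{\pi_\gamma}-C_1\eta,
$$

which is positive by (S3). This proves (S4). □

We return to the actual run and complete the proof in three steps.

*Aggregation.* There are at most $d^6$ candidates, and they are independent of $W_*$. Let $p_F$ be their weights. As in Leung and Barron (2006), the divergence of $\hat\theta_\pi$ with respect to $W_*$ is $(\eta/2)\sum p_F|F-\hat\theta_\pi|^2$. Stein's unbiased risk estimate therefore equals $\sum p_F|W_*-F|^2-d/\eta$. The entropy of $(p_F)$ is at most $6\log d$, so this estimate is at most $\min_F|W_*-F|^2-d/\eta+24(\log d)/\eta$. Taking expectations, first given the candidates,

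$$
R(\hat\theta_\pi;\alpha,\theta)\le d^{-1}\mathrm E\min_F|F-\theta|^2+24\eta.\tag{S11}
$$

Since $S/T$ is a candidate, the risk never exceeds $1+C\eta$.

*The risk under* (S3). Let $F^\circ=(Y_\gamma+VS)/(1+VT)$. This vector is a candidate whenever $\gamma\in\{i_1,\dots,i_{K+1}\}$. We have

$$
(1+VT)(F^\circ-\theta)\sim N\left(\alpha_\gamma-\theta,\ (s_\gamma+V^2T)I\right)
$$

and, given $c_t$,

$$
(1+VT)(F'_{t,V}-\theta)\sim N\left((1+Vu_t)(c_t-\theta),\ V^2(T-u_t)I\right).
$$

The first law has second moment at most $dV(1+VT)$, because $b+s_\gamma\le V$. So does the second when $|c_t-\theta|^2\le dM_t$. By Lemma S1, (S2) and a union bound over $t$,

$$
\min_F|F-\theta|^2\le(1+2\delta)\frac{dV}{1+VT}\le d\{\rho(V)+C\eta\}
$$

except with probability $C/d$. On the exceptional event we use the candidate $S/T$, which by the Cauchy–Schwarz inequality contributes at most $C\sqrt d$ to the expectation. Thus, by (S11), the risk is at most $\rho(V)+C\eta$ whenever (S3) holds.

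*Rounding to the grid.* Fix any class $\gamma$. Let $b_0=|\theta-\alpha_\gamma|^2/d$, let $V^*$ be given by (3) for $(\pi_\gamma;s_\gamma,b_0)$, and put $\varepsilon=12(C_0+1)\eta$. If $\pi_\gamma=0$ or $\varepsilon(1+V^*)>1$, then $\rho^*>1-\varepsilon$, and the bound $1+C\eta$ suffices.

Otherwise, take the smallest $b,V\in\mathcal G$ such that

$$
b\ge b_0,\qquad 1+V\ge(1+V^*)\{1+\varepsilon(1+V^*)\}.
$$

These exist because $b_0\le V^*$ and $2/\varepsilon\le d$. They satisfy $V\ge V^*+\varepsilon\ge b+s_\gamma$, so $(\gamma,b,V)$ is a label. Moreover, $1+V\le3(1+V^*)$ and $\rho(V)\le\rho(V^*)+\varepsilon+1/d$.

By (2), $\sqrt w$ is 1-Lipschitz in $\sqrt b$. As $x\mapsto\log(1+x^2)$ is also 1-Lipschitz, replacing $b_0$ by $b$ lowers $\Psi$ by at most $d^{-1/2}\le\eta$. Lemma 1(III) and the inequality $\log(1+x)\ge x/2$ on $[0,1]$ now give

$$
\Psi(V;s_\gamma,b)\ge\frac2d\log\frac1{\pi_\gamma}+\frac{\varepsilon(1+V^*)}4-\eta\ge\frac2d\log\frac1{\pi_\gamma}+C_0\eta(1+V).
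$$

So (S3) holds, and the risk is at most $\rho(V^*)+C\eta$. Since $\gamma$ was arbitrary, Theorem 1 follows. □

### S.2 Proof of Theorem 2

Fix $\hat\theta$ and write $R_i(b)=R_i(\hat\theta;b)$. Let $\mathcal D$ denote the data, including any independent randomization. The next lemma lets us use distributions that satisfy the mismatch constraint only with high probability.

**Lemma S2.** Let $(\alpha,\theta)$ be random. Suppose that $r=\theta-\mu(\mathcal D)\sim N(0,\rho I)$ for some statistic $\mu$ and some $\rho\le1$. Put $\bar r=\mathrm E(r\mid\mathcal D)$. Then, for every event $\mathcal E$,

$$
\mathrm E\left(|\hat\theta-\theta|^21_{\mathcal E}\right)\ge\rho d-4\mathrm E|\bar r|^2-10d\sqrt{\mathrm P(\mathcal E^c)}.
$$

*Proof:* The event $\mathcal H=\{\mathrm P(\mathcal E\mid\mathcal D)\ge1/2\}$ satisfies $\mathrm P(\mathcal H^c)\le2\mathrm P(\mathcal E^c)$. On $\mathcal H$, minimizing over the value of $\hat\theta$ gives

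$$
\mathrm E(|\hat\theta-\theta|^21_{\mathcal E}\mid\mathcal D)\ge\mathrm E(|r|^21_{\mathcal E}\mid\mathcal D)-2|\mathrm E(r1_{\mathcal E}\mid\mathcal D)|^2 .
$$

Also, $|\mathrm E(r1_{\mathcal E}\mid\mathcal D)|^2\le2|\bar r|^2+2\mathrm E(|r|^21_{\mathcal E^c}\mid\mathcal D)$. The expectation in the lemma is therefore at least

$$
\rho d-\mathrm E\left(|r|^21_{(\mathcal E\cap\mathcal H)^c}\right)-4\mathrm E|\bar r|^2-4\mathrm E\left(|r|^21_{\mathcal E^c}\right).
$$

Now use the Cauchy–Schwarz inequality and $\mathrm E|r|^4\le3d^2$. □

As a first application, fix $i$ and $b$, and let $b'=b/(1+\delta)$. Take the $\alpha_l$ independent $N(0,\sigma^2I)$, and take $\theta-\alpha_i\sim N(0,b'I)$ independently of them. The posterior of $\theta$ is normal with covariance $\rho\{b'+\sigma^2s_i/(\sigma^2+s_i)\}I$. Apply Lemma S2 and (S1), with $\mu$ the posterior mean and $\mathcal E=\{|\theta-\alpha_i|^2\le bd\}$. Letting $\sigma\to\infty$ gives

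$$
R_i(b)\ge\rho(b+s_i)-C\eta.\tag{S12}
$$

The second application shows that too many classes cannot all have small risk. Its truncation step follows Chatterjee and Diaconis (2018).

**Lemma S3.** Let $\mathcal A$ be a set of classes, and let $b_i\ge0$ and $V\ge b_i+s_i$ for $i\in\mathcal A$. If

$$
\sum_{i\in\mathcal A}\exp\{-d\,\Psi(V;s_i,b_i)/2\}\ge e^{3\delta d},
$$

then $\max_{i\in\mathcal A}R_i(b_i)\ge\rho(V)-\eta$.

*Proof:* Put $b_i'=b_i/(1+\delta)$, and let $a_i,g_i,w_i,\Psi_i$ correspond to $(V;s_i,b_i')$. Multiplying $b$ by $1+\delta$ multiplies $w$ by at most $1+\delta$. Hence $\Psi_i\le\Psi(V;s_i,b_i)+\delta$, and

$$
Z:=\sum_{i\in\mathcal A}e^{-d\Psi_i/2}\ge e^{2\delta d}.
$$

Draw $\gamma$ from the probabilities $q_i=e^{-d\Psi_i/2}/Z$, and independently draw $\theta\sim N(0,VI)$. Given $\gamma=i$ and $\theta$, draw

$$
\alpha_i\sim N\left((1-g_i/V)\theta,\ (b_i'-g_i^2/V)I\right).
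$$

Given only $\gamma=i$, we then have $\alpha_i-\theta\sim N(0,b_i'I)$ and $\alpha_i\sim N(0,(V-2g_i+b_i')I)$. Draw the other $\alpha_l$, $l\in\mathcal A$, independently from $N(0,(V-2g_l+b_l')I)$, and put $\alpha_l=0$ for $l\notin\mathcal A$.

Let $\mathrm P$ be the resulting law and $\mathrm P_i$ the law given $\gamma=i$. The marginal laws of $Y,Y_1,\dots,Y_m$ under $\mathrm P_i$ do not depend on $i$. Let $\mathrm Q$ be their product. Under $\mathrm P_i$, each coordinate of $Y_i$ has variance $V-2g_i+b_i'+s_i$, and covariance $V-g_i$ with the same coordinate of $\theta$. Lemma 1(I) then shows that $Y\mid Y_i\sim N(a_iY_i,(1+w_i)I)$. The likelihood ratio $\Lambda_i$ of the data under $\mathrm P_i$ against $\mathrm Q$ is therefore given by

$$
\log\Lambda_i=\frac{d\Psi_i}2+\frac12\left(\frac{|Y|^2}{1+V}-\frac{|Y-a_iY_i|^2}{1+w_i}\right).
$$

Both ratios in the parentheses are $\chi^2_d$ under $\mathrm P_i$. By (S1) and the bound on $Z$,

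$$
\mathrm P_i\left(q_i\Lambda_i>e^{-\delta d}\right)\le2d^{-9/2}.
$$

Let $\phi_i=\phi_i(Y_i,Y)$ be scalar or vector functions with $\mathrm E_i|\phi_i|^2\le B$. We claim that

$$
\mathrm E_{\mathrm Q}\left|\sum_{i\in\mathcal A}q_i\{\Lambda_i\phi_i-\mathrm E_{\mathrm Q}(\Lambda_i\phi_i\mid Y)\}\right|\le4\sqrt B\,d^{-9/4}.\tag{S13}
$$

Split each $q_i\Lambda_i\phi_i$ according to whether $q_i\Lambda_i\le e^{-\delta d}$, and center both parts given $Y$. Under $\mathrm Q$, the summands are independent given $Y$. The sum of the first parts thus has second moment at most $e^{-\delta d}\sum q_i\mathrm E_i|\phi_i|^2\le Bd^{-6}$. By the Cauchy–Schwarz inequality under $\mathrm P_i$, the sum of the second parts has expected norm at most $2(2Bd^{-9/2})^{1/2}$. This proves (S13).

Now let $r=\theta-\rho(V)Y$. It is $N(0,\rho(V)I)$ and independent of $(Y,\gamma)$. Take $\phi_i=\mathrm E_i(r\mid Y_i,Y)$, for which $B=d$ is admissible. Then $\mathrm E_{\mathrm Q}(\Lambda_i\phi_i\mid Y)=\mathrm E_i(r\mid Y)=0$, and

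$$
\bar r=\frac{\sum q_i\Lambda_i\phi_i}{\sum q_i\Lambda_i}.
$$

The denominator is the density of the data under $\mathrm P$ with respect to $\mathrm Q$. So (S13) says that $\mathrm E|\bar r|\le4d^{-7/4}$. By the inequalities of Hölder and Jensen,

$$
\mathrm E|\bar r|^2\le(\mathrm E|\bar r|)^{2/3}(\mathrm E|r|^4)^{1/3}\le4.\tag{S14}
$$

Apply Lemma S2 with $\mathcal E=\{|\theta-\alpha_\gamma|^2\le b_\gamma d\}$, for which $\mathrm P(\mathcal E^c)\le d^{-9/2}$. We obtain

$$
\max_{i\in\mathcal A}R_i(b_i)\ge\rho(V)-16/d-10d^{-9/4}\ge\rho(V)-\eta.\qquad\square
$$

We can now construct $\pi$. For $V\in\mathcal G$, define

$$
\kappa_i(V)=\sup\left\{e^{-d\Psi(V;s_i,b)/2}:\ 0\le b\le V-s_i,\ \ R_i(b)<\rho(V)-\eta\right\},
$$

with $\sup\emptyset=0$. Lemma S3 implies that $\sum_i\kappa_i(V)\le e^{3\delta d}$. Since $\mathcal G$ has $d^2$ points, there is a probability vector $\pi$ with

$$
\pi_i\ge d^{-2}e^{-3\delta d}\sum_{V\in\mathcal G}\kappa_i(V),\qquad 1\le i\le m.
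$$

Fix $i$ and $b$, and consider the $V\in\mathcal G$ for which $V\ge b+s_i$ and $\rho(V)>R_i(b)+\eta$. If there is none, then

$$
\max\{\rho(b+s_i),\,R_i(b)+\eta\}\ge\rho(d)\ge1-1/d.
$$

By (S12), $R_i(b)\ge1-C\eta$, and (6) holds.

Otherwise, take the smallest such $V$. Using (S12) again,

$$
\rho(V)\le\max\{\rho(b+s_i),\,R_i(b)+\eta\}+1/d\le R_i(b)+C\eta .
$$

Put $p=e^{-d\Psi(V;s_i,b)/2}$. Then $\rho^*(p;s_i,b)\le\rho(V)$ and $\pi_i\ge d^{-2}e^{-3\delta d}p$. By (5),

$$
\rho^*(\pi_i;s_i,b)\le\rho(V)+C\eta\le R_i(b)+C\eta.\qquad\square
$$

### S.3 Proof of Theorem 3

We have $\rho_\infty=\rho(V_\infty)$, where $V_\infty=\min\{V\ge s:\Psi(V;s,0)\ge\ell\}$. Write $\bar R=\max_iR_i(\hat\theta;0)$, which we may assume finite.

*The case $V_\infty=s$.* Fix $d$ and $m$. Let the $\alpha_i$ be independent $N(0,\sigma^2I)$, let $\gamma$ be uniform, and put $\theta=\alpha_\gamma$. Denote the training data by $\mathcal T$, differential entropy by $\mathsf h$, and mutual information by $\mathsf I$. Since $\hat\gamma$ takes at most $m$ values,

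$$
\mathsf h(\theta\mid\mathcal T)\le\log m+\mathsf h(\theta-\hat\theta)\le\log m+\frac d2\log(2\pi e\bar R).
$$

On the other hand,

$$
\mathsf h(\theta\mid\mathcal T)=\mathsf I(\gamma;\theta\mid\mathcal T)+\frac d2\log\frac{2\pi e\,\sigma^2s}{\sigma^2+s}.
$$

As $\sigma\to\infty$, the $Y_i$ nearest to $\theta$ is $Y_\gamma$ with probability tending to one. By Fano's inequality, the mutual information tends to $\log m$. Hence

$$
\bar R\ge s=\frac{\rho_\infty}{1-\rho_\infty}\ge\rho_\infty(1+\rho_\infty).
$$

*The case $V_\infty>s$.* Fix $V\in(s,V_\infty)$ and write $\rho=\rho(V)$. Since $\Psi(V;s,0)<\ell$, the hypothesis of Lemma S3 holds for large $d$, with $\mathcal A=\{1,\dots,m\}$ and $b_i=0$. Use the laws $\mathrm P$ and $\mathrm Q$ from its proof.

Under $\mathrm Q$, the vector $\rho Y$ is $N(0,\nu I)$ with $\nu=\rho^2(1+V)$, and it is independent of $f_1,\dots,f_m$. By (S1), outside a set of probability $d^{-9/2}$ its density is at most $(2\pi\nu)^{-d/2}e^{-(1-\delta)d/2}$. A ball of radius $\sqrt{xd}$ has volume at most $(2\pi ex)^{d/2}$. For fixed $0<x<\nu e^{-\ell}$, it follows that

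$$
\mathrm Q\left(\min_i|\rho Y-f_i|^2\le xd\right)\le d^{-9/2}+m\left(xe^\delta/\nu\right)^{d/2}\longrightarrow0 .
$$

By (S13) with $\phi_i=1$, the total variation distance between the laws of the data under $\mathrm P$ and $\mathrm Q$ tends to zero. Therefore, under $\mathrm P$,

$$
\liminf d^{-1}\mathrm E|\hat\theta-\rho Y|^2\ge\nu e^{-\ell}.
$$

The posterior mean of $\theta$ is $\rho Y+\bar r$, so

$$
\mathrm E|\hat\theta-\theta|^2=\rho d-\mathrm E|\bar r|^2+\mathrm E|\hat\theta-\rho Y-\bar r|^2 .
$$

Together with (S14), this gives $\liminf\bar R\ge\rho+\rho^2(1+V)e^{-\ell}$. Finally, let $V\uparrow V_\infty$. Since $\Psi(V_\infty;s,0)=\ell$, (2) shows that $(1+V_\infty)e^{-\ell}\ge1$, and the theorem follows. □
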